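# A Short Proof That Decay Balancing Earns Half of the Clairvoyant Revenue

Claude

*Autonomous unpublished manuscript*

**Abstract**

A vendor prices a finite inventory over an infinite discounted horizon while learning a Poisson arrival rate from sales. Farias and Van Roy (2010) proved that, with a Gamma prior and exponential reservation prices, their decay balancing heuristic earns at least one third of the optimal expected revenue.

We give a short, self-contained proof of a stronger statement. If the prior has shape parameter $a$, decay balancing earns at least a fraction $(2a+1)/(2a+2)>1/2$ of the expected revenue of a clairvoyant who knows the arrival rate. The proof combines an accounting identity with one inequality for the Gamma distribution and needs no analysis of the optimal learning policy. The same bound holds for reservation prices with a non-decreasing hazard rate.

**Keywords:** dynamic pricing; Bayesian learning; decay balancing.

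## 1 Introduction

Consider a publisher holding the only print run of an art book. She does not know how many collectors will come looking for it, and she finds out only by selling copies. A low price teaches her quickly but uses up stock that may prove valuable. How much does she lose by following a simple pricing rule?

Gallego and van Ryzin (1994) gave the standard model for such a vendor when the arrival rate is known. Aviv and Pazgal (2005) placed a Gamma prior on the rate. Araman and Caldentey (2009) proposed pricing greedily with respect to $\tilde J$, the expected revenue of a *clairvoyant* who is told the rate at the outset. Farias and Van Roy (2010) used $\tilde J$ differently, in a heuristic they called *decay balancing*. Their main result (their Theorem 3) assumes a Gamma prior, exponential reservation prices and more than one unit of inventory. It states that the revenue $J^{\pi_{\rm db}}$ of decay balancing is at least one third of the optimal revenue $J^*$.

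Their proof, the only one of which we are aware, has several stages. It establishes existence and uniqueness for the Hamilton–Jacobi–Bellman (HJB) equation of the learning problem, and concavity of the known-rate value in the rate. Comparisons with a policy that does not learn and with an auxiliary revenue system then give a bound that vanishes as the prior's shape parameter $a$ tends to zero. This bound is made uniform by a coupling up to the first sale, together with an estimate of the value of an extra unit whose constant is found by numerical minimization.

Our proof needs none of these stages. We compare decay balancing directly with the clairvoyant and show that, at every inventory level,

$$
J^{\pi_{\rm db}}\;\ge\;\frac{2a+1}{2a+2}\,\tilde J\;\ge\;\frac12\,J^*.
$$

There are two steps. First, $\tilde J$ is exactly what decay balancing would earn if each of its sales were credited at the price the clairvoyant would charge with the same inventory. Second, the decay balancing price is at least half of the expected clairvoyant price, given that a sale occurs. Conditioning on a sale raises the shape parameter from $a$ to $a+1$, so small values of $a$ need no separate treatment.

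Several ingredients come from earlier work. The upper bound $\tilde J\ge J^*$ and the monotonicity of known-rate prices both appear in Farias and Van Roy (2010), and our accounting identity is an elementary instance of Dynkin's formula, which they also use. We prove all three from scratch. Evaluating a clairvoyant's value along the trajectory of an online policy is also the idea behind the compensated coupling of Vera and Banerjee (2021). Chen and Farias (2013) prove guarantees for other simple pricing rules, in a model where market size is a stochastic process. What we believe to be new is the price comparison in Lemma 2 and its use to bypass the optimal learning policy.

Section 2 states the model, and Section 3 describes clairvoyant and decay balancing prices. Section 4 proves the theorem. Section 5 extends it to general reservation price distributions, and Section 6 concludes. An appendix checks that the $a$-dependent performance bounds of Farias and Van Roy also follow. Nothing after Section 4 is needed for the main theorem.

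## 2 Problem Formulation

Customers arrive in a Poisson stream of rate $\lambda$. While stock lasts, a customer who faces price $p\ge0$ buys one unit with probability $\overline F(p)$, independently of other customers. The vendor observes only sales and discounts revenue at rate $\alpha>0$. Until Section 5, reservation prices are exponential. We take their mean as the unit of money, which rescales all prices and values by a common factor. Thus $\overline F(p)=e^{-p}$, and the hazard rate $\rho=-\overline F'/\overline F$ equals $1$.

The prior on $\lambda$ is $\mathrm{Gamma}(a,b)$, with density $b^a\lambda^{a-1}e^{-b\lambda}/\Gamma(a)$, where $a,b>0$. We write $E_{a,b}$ for expectation under this law. Multiplying the density by $\lambda$ shows that, for $g\ge0$,

$$
E_{a,b}[\lambda\, g(\lambda)]=\frac ab\,E_{a+1,b}[g(\lambda)]. \tag{1}
$$

Let $x$ be the initial inventory, $p_t$ the price at time $t$, and $n_t$ the number of sales up to time $t$. The likelihood of the sales history is proportional to $\lambda^{n_t}\exp(-\lambda\int_0^t\overline F(p_s)\,ds)$. So, until the time $\tau\le\infty$ at which stock runs out, the inventory is $x_t$ and the posterior is $\mathrm{Gamma}(a_t,b_t)$, where

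$$
x_t=x-n_t,\qquad a_t=a+n_t,\qquad b_t=b+\int_0^t\overline F(p_s)\,ds.
$$

The state is $z_t=(x_t,a_t,b_t)$. A policy $\pi$ is a measurable map from states to prices, and it sets $p_t=\pi(z_{t-})$.

Given $\lambda$, sales have intensity $\lambda\overline F(p_t)$ up to time $\tau$. This means that $dn_t$ may be replaced by $\lambda\overline F(p_t)\,dt$ in the expected integral of any non-negative predictable process (Brémaud 1981, Chapter II). In particular, the revenue of $\pi$ from the state $z=(x,a,b)$ is

$$
J^\pi(z)=E_{z,\pi}\left[\int_0^\tau e^{-\alpha t}\lambda\,\overline F(p_t)\,p_t\,dt\right]. \tag{2}
$$

The optimal revenue is $J^*(z)=\sup_\pi J^\pi(z)$.

## 3 Clairvoyant Pricing and Decay Balancing

### 3.1 The Case of a Known Arrival Rate

For $c\ge0$, let

$$
\Psi(c)=\max_{p\ge0}\overline F(p)(p-c).
$$

For exponential reservation prices, $\Psi(c)=e^{-1-c}$, and the maximum is attained at $p=1+c$. The value function for a known rate $\lambda>0$ is given by $J^*_\lambda(0)=0$ and the recursion

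$$
\alpha J^*_\lambda(x)=\lambda\,\Psi(\Delta_\lambda(x)),\qquad \Delta_\lambda(x)=J^*_\lambda(x)-J^*_\lambda(x-1),\qquad x\ge1. \tag{3}
$$

The corresponding price is $\pi^*_\lambda(x)=1+\Delta_\lambda(x)$. We treat (3) as the definition of $J^*_\lambda$. That it is the optimal value is confirmed after Lemma 3.

**Lemma 1.** *The recursion (3) has a unique solution with $\Delta_\lambda(x)\ge0$. For each $x\ge1$, both $\Delta_\lambda(x)$ and $J^*_\lambda(x)$ are non-decreasing in $\lambda$.*

**Proof:** We use induction on $x$. Equation (3) says that $\Delta_\lambda(x)$ is a root $\Delta$ of

$$
\Psi(\Delta)-\frac{\alpha\Delta}{\lambda}=\frac{\alpha J^*_\lambda(x-1)}{\lambda}.
$$

The right side is $0$ if $x=1$ and $\Psi(\Delta_\lambda(x-1))$ otherwise. It therefore lies in $[0,\Psi(0)]$ and is non-increasing in $\lambda$. As $\Delta$ runs over $[0,\infty)$, the left side decreases strictly and continuously from $\Psi(0)$ to $-\infty$, so there is exactly one root. The left side is also non-decreasing in $\lambda$, so the root is non-decreasing in $\lambda$. The same then holds for $J^*_\lambda(x)=\sum_{y=1}^x\Delta_\lambda(y)$. $\square$

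### 3.2 Decay Balancing

The clairvoyant revenue in state $z=(x,a,b)$ is

$$
\tilde J(z)=E_{a,b}[J^*_\lambda(x)].
$$

It is finite because $\alpha J^*_\lambda(x)\le\lambda\Psi(0)$. For $x\ge1$, Farias and Van Roy define the decay balancing price $\pi_{\rm db}(z)$ as the solution $p$ of

$$
\frac ab\cdot\frac{\overline F(p)}{\rho(p)}=\alpha\tilde J(z).
$$

By (3) and (1), this is the same as

$$
\frac{\overline F(p)}{\rho(p)}=E_{a+1,b}\big[\Psi(\Delta_\lambda(x))\big]. \tag{4}
$$

For exponential reservation prices, we obtain

$$
\pi_{\rm db}(z)=1-\log E_{a+1,b}\big[e^{-\Delta_\lambda(x)}\big]. \tag{5}
$$

## 4 Bounds on Performance Loss

We first compare the price (5) with the average clairvoyant price in a single state. We then write $\tilde J$ as an integral along the decay balancing trajectory and apply that comparison at each instant. Our bounds are in terms of

$$
\theta(a)=\frac{2a+1}{2a+2},
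$$

which increases from $1/2$ to $1$ as $a$ runs over $(0,\infty)$.

### 4.1 Decay Balancing Versus Clairvoyant Prices

We will use Chebyshev's association inequality: if $g$ and $h$ are both non-increasing, then $E[g(\lambda)h(\lambda)]\ge E[g(\lambda)]\,E[h(\lambda)]$ whenever these expectations are finite. It follows by expanding $E[(g(\lambda)-g(\lambda'))(h(\lambda)-h(\lambda'))]\ge0$, where $\lambda'$ is an independent copy of $\lambda$.

**Lemma 2.** *Let $\lambda\sim\mathrm{Gamma}(a+1,b)$ with $a,b>0$. Suppose that $u(\lambda)\ge0$, and that both $u(\lambda)$ and $v(\lambda)=\log\lambda-u(\lambda)$ are non-decreasing. Then*

$$
1-\log E[e^{-u}]\;\ge\;\theta(a)\,\big(1+E[u]\big).
$$

**Proof:** Write $\theta=\theta(a)$. The hypotheses give $0\le u(\lambda)\le u(1)+\max(0,\log\lambda)$, so all the expectations below are finite. We have

$$
E[\lambda^{-\theta}]=E[e^{-\theta u}e^{-\theta v}]\;\ge\;E[e^{-\theta u}]\,E[e^{-\theta v}]\;\ge\;E[e^{-u}]\,e^{-\theta E[v]}.
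$$

The first inequality is Chebyshev's. The second uses $\theta u\le u$ and Jensen's inequality. Taking logarithms and substituting $v=\log\lambda-u$ gives

$$
\log E[e^{-u}]+\theta E[u]\;\le\;\log E[\lambda^{-\theta}]+\theta E[\log\lambda]\;=:\;G.
$$

It remains to show that $G\le1-\theta$.

Let $L=\log\Gamma$. We have $E[\lambda^{-\theta}]=b^\theta\,\Gamma(a+1-\theta)/\Gamma(a+1)$ and $E[\log\lambda]=L'(a+1)-\log b$. Hence, by Taylor's formula,

$$
G=L(a+1-\theta)-L(a+1)+\theta L'(a+1)=\int_0^\theta w\,L''(a+1-\theta+w)\,dw.
$$

For $y>1/2$, the standard series for $L''$ gives

$$
L''(y)=\sum_{n\ge0}\frac1{(y+n)^2}\le\sum_{n\ge0}\left(\frac1{y+n-\frac12}-\frac1{y+n+\frac12}\right)=\frac1{y-\frac12}.
$$

Since $a+\frac12-\theta=a\theta$, it follows that

$$
G\;\le\;\int_0^\theta\frac{w}{a\theta+w}\,dw\;\le\;\frac{\theta}{2a+1}\;=\;1-\theta.
$$

The second inequality holds because the integrand is concave, so its average is at most its value at $w=\theta/2$. $\square$

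**Corollary 1.** *In every state $z=(x,a,b)$ with $x\ge1$,*

$$
\pi_{\rm db}(z)\;\ge\;\theta(a)\,E_{a+1,b}[\pi^*_\lambda(x)].
$$

**Proof:** Take $u(\lambda)=\Delta_\lambda(x)$. By (3), $\log\lambda-u(\lambda)=1+\log(\alpha J^*_\lambda(x))$, so Lemma 1 supplies the hypotheses of Lemma 2. The claim follows from (5). $\square$

### 4.2 A Uniform Performance Bound

The clairvoyant's value can be accounted for along the trajectory of any policy.

**Lemma 3.** *For every state $z$ and policy $\pi$,*

$$
\tilde J(z)=E_{z,\pi}\left[\int_0^\tau e^{-\alpha t}\lambda\Big(\Psi(\Delta_\lambda(x_t))+\overline F(p_t)\Delta_\lambda(x_t)\Big)dt\right]\;\ge\;J^\pi(z). \tag{6}
$$

**Proof:** On every sample path, $e^{-\alpha t}J^*_\lambda(x_t)$ falls from $J^*_\lambda(x)$ to $0$. It falls continuously through discounting, and by a jump at each sale. Adding the two contributions,

$$
J^*_\lambda(x)=\int_0^\tau e^{-\alpha t}\alpha J^*_\lambda(x_t)\,dt+\int_0^\infty e^{-\alpha t}\Delta_\lambda(x_{t-})\,dn_t.
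$$

Substitute (3) in the first integral, take expectations, and replace $dn_t$ by $\lambda\overline F(p_t)\,dt$ on $[0,\tau]$. This gives the equality. The inequality follows from (2), because $\Psi(c)+\overline F(p)c\ge\overline F(p)p$ by the definition of $\Psi$. $\square$

The same argument applies with $\lambda$ held fixed, and the inequality is then an equality for the prices $\pi^*_\lambda$. So $J^*_\lambda$ is indeed the optimal value for a known rate.

**Theorem 1.** *Let reservation prices be exponential with any mean. For every $\alpha>0$ and every state $z=(x,a,b)$,*

$$
J^{\pi_{\rm db}}(z)\;\ge\;\frac{2a+1}{2a+2}\,\tilde J(z)\;\ge\;\frac{2a+1}{2a+2}\,J^*(z).
$$

*In particular, $J^{\pi_{\rm db}}(z)/J^*(z)>1/2$ whenever $x\ge1$.*

**Proof:** Lemma 3 gives $\tilde J(z)\ge J^*(z)$. For the first inequality, take $\pi=\pi_{\rm db}$ in (6). The integrand is non-negative, so by Tonelli's theorem we may condition it on the sales history up to time $t$, given which $\lambda\sim\mathrm{Gamma}(a_t,b_t)$. Writing $\hat E_t$ for $E_{a_t+1,b_t}$, we obtain

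$$
\begin{aligned}
\tilde J(z)
&=E_{z,\pi_{\rm db}}\left[\int_0^\tau e^{-\alpha t}\,\frac{a_t}{b_t}\,\hat E_t\Big[\Psi(\Delta_\lambda(x_t))+\overline F(p_t)\Delta_\lambda(x_t)\Big]dt\right]\\
&=E_{z,\pi_{\rm db}}\left[\int_0^\tau e^{-\alpha t}\,\frac{a_t}{b_t}\,\overline F(p_t)\Big(1+\hat E_t[\Delta_\lambda(x_t)]\Big)dt\right]\\
&\le\frac1{\theta(a)}\,E_{z,\pi_{\rm db}}\left[\int_0^\tau e^{-\alpha t}\,\frac{a_t}{b_t}\,\overline F(p_t)\,p_t\,dt\right]\\
&=\frac{J^{\pi_{\rm db}}(z)}{\theta(a)}.
\end{aligned}
$$

The first line uses (1). The second uses the balance equation (4) with $\rho=1$. The third uses Corollary 1 and $\theta(a_t)\ge\theta(a)$. The last is (2), conditioned in the same way. $\square$

This proves Theorem 3 of Farias and Van Roy (2010) with a larger constant, against a stronger benchmark, and without the restriction $x>1$.

## 5 General Reservation Price Distributions

One further convexity step removes the exponential assumption. The following condition covers the distributions admitted by Assumption 1 of Farias and Van Roy, as well as the logit case.

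**Assumption 1.** *$\overline F$ is positive and continuous on $[0,\infty)$ and continuously differentiable on $(0,\infty)$. Its hazard rate $\rho$ is positive and non-decreasing on $(0,\infty)$.*

Under this assumption, $p-1/\rho(p)$ is continuous, strictly increasing, negative near $0$ and unbounded above. So for each $c\ge0$, the function $\overline F(p)(p-c)$ has a unique maximizer $P(c)$. It solves $p=c+1/\rho(p)$ and is continuous and increasing in $c$. Substitution and the envelope theorem give

$$
\Psi(c)=\frac{\overline F(P(c))}{\rho(P(c))},\qquad \Psi'(c)=-\overline F(P(c)). \tag{7}
$$

Thus $\Psi$ is positive, continuous and decreasing, and the proofs of Lemmas 1 and 3 apply unchanged.

**Theorem 2.** *The bounds of Theorem 1 hold for every reservation price distribution satisfying Assumption 1.*

**Proof:** Fix a state $z=(x,a,b)$ with $x\ge1$, and write $\hat E=E_{a+1,b}$, $\Delta=\Delta_\lambda(x)$ and $\theta=\theta(a)$. By continuity, there is a $c\ge0$ with $\Psi(c)=\hat E[\Psi(\Delta)]$. Since $\overline F/\rho$ is strictly decreasing, (7) shows that the unique solution of (4) is $p=P(c)$.

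Let $U(y)=\log(\Psi(0)/\Psi(y))$. Then $U(0)=0$ and $U'(y)=\rho(P(y))$, so $U$ is increasing and convex. By (3),

$$
\log\lambda-U(\Delta)=\log\big(\alpha J^*_\lambda(x)/\Psi(0)\big).
$$

By Lemma 1, we may therefore apply Lemma 2 to $u=U(\Delta)$. As $\hat E[e^{-u}]=e^{-U(c)}$, it yields

$$
\theta\big(1+\hat E[U(\Delta)]\big)\le1+U(c).
$$

Convexity gives $U(y)\ge U(c)+\rho(p)(y-c)$ for all $y\ge0$. Using this first at $y=\Delta$ and then at $y=0$,

$$
\theta\big(1+\rho(p)\hat E[\Delta]\big)\;\le\;1+(1-\theta)U(c)+\theta\rho(p)c\;\le\;1+\rho(p)c\;=\;\rho(p)\,p.
$$

Hence

$$
\frac1{\rho(p)}+\hat E[\Delta]\le\frac p{\theta(a)}. \tag{8}
$$

Now repeat the display in the proof of Theorem 1. By (4), the term $1$ in its second line becomes $1/\rho(p_t)$, and (8) takes the place of Corollary 1. $\square$

## 6 Discussion and Conclusions

The uniform guarantee for decay balancing follows from a comparison of prices in a single state. That comparison rests on two facts: the known-rate price and value both rise with the arrival rate, and the posterior at a sale has shape parameter greater than one. As a by-product, $J^*\ge\theta(a)\tilde J$, so being told the arrival rate never doubles the optimal revenue under a Gamma prior.

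We do not claim that $1/2$ is the best constant. Lemma 2 also relies on the prior being a single Gamma distribution. It would be interesting to know which mixtures of Gamma priors, and which models with several stores, admit a similar bound.

## Appendix

### A Comparison with Earlier Shape-Dependent Bounds

Theorems 2 and D.1 of Farias and Van Roy (2010) bound $J^{\pi_{\rm db}}/J^*$ from below in terms of a function $\kappa$, which can be written as

$$
\frac1{\kappa(a)}=E_{a,a}[\min(1,\lambda)]=1-\frac1{h(a)},\qquad h(a)=e^aa^{-a}\,\Gamma(a+1).
$$

Their bounds are $1.27/(1.27+\log\kappa(a))$ for logit reservation prices, $1/(1+\log\kappa(a))$ for exponential ones, and $1/\kappa(a)$ for a wider class. The next lemma shows that our Theorem 2 implies all three. It is not used elsewhere in this paper.

**Lemma A.1.** *For all $a>0$,*

$$
\theta(a)\ge\frac{1.27}{1.27+\log\kappa(a)}\ge\frac1{1+\log\kappa(a)}\ge\frac1{\kappa(a)}.
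$$

**Proof:** The last two inequalities follow from $0\le\log\kappa\le\kappa-1$. The first is equivalent to $\log\kappa(a)\ge1.27/(2a+1)$.

We claim that $h$ is concave. The function $\Phi(a,t)=t-a+a\log(a/t)$ is non-negative and jointly convex on $(0,\infty)^2$, and it vanishes at $t=a$. So for each $w>0$, the length $\ell_w(a)$ of the interval $\{t:\Phi(a,t)\le w\}$ is concave in $a$. The claim follows from

$$
h(a)=\int_0^\infty e^{-\Phi(a,t)}\,dt=\int_0^\infty e^{-w}\ell_w(a)\,dw.
$$

The tabulated values $\Gamma(1.45)=0.885661\ldots$ and $(\log\Gamma)'(1.45)=-0.011316\ldots$ give $h(0.45)=1.9895\ldots$ and $h'(0.45)=1.5661\ldots$. Bounding $h$ by its tangent at $0.45$,

$$
h(a)\le1.285+1.567\,a\le\frac12+\frac{2a+1}{1.27}.
$$

Finally, by convexity of $1/y$,

$$
\log\kappa(a)=\int_{h(a)-1}^{h(a)}\frac{dy}y\;\ge\;\frac1{h(a)-\frac12}\;\ge\;\frac{1.27}{2a+1}.\qquad\square
$$
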